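# Extreme value statistics of quantum gases with short-range interactions near a hard wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spinless bosons or fermions in a smooth container with hard walls, in dimension $d\ge2$. They interact through a superstable short-range pair potential of arbitrary strength, subject to regularity conditions which allow the Lennard-Jones and Yukawa potentials but exclude hard cores. We prove that in the thermodynamic limit, at every density and every temperature $T\ge0$, the particles closest to the wall form a Poisson process whose intensity is fixed by the pressure $p$. The distance $t_{\min}$ from the wall to the closest particle therefore has the limiting Weibull law $\mathrm{Prob}[t_{\min}>t]\approx\exp(-2mpAt^3/3\hbar^2)$ on the scale $t\sim A^{-1/3}$, where $A$ is the area of the wall. This holds in every state whose free energy is within $o(A^{2/3})$ of the minimum. For the Gibbs state at $T>0$ we also obtain, to leading exponential order, the probability that a layer of diverging width along the wall is empty. For ground states with $p>0$ we prove a Gaussian upper bound on this probability.

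## Introduction

The limit laws for the maximum of independent, identically distributed random variables are those of Gumbel, Fréchet and Weibull. For strongly correlated variables exact laws are scarce, and many of them rest on an integrable structure. The positions of the particles of a quantum gas are a good example. Non-interacting fermions form a determinantal point process, and the particle farthest from the centre of a trap can be studied with the tools of random matrix theory (RMT) [1, 4]. For a generic interaction these tools are lost.

#### Non-interacting fermions in a box

Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [2, 3] studied the distance $t_{\min}$ between the wall of a spherical box and the closest fermion. In dimension $d\ge2$ they found three regimes. Typical fluctuations follow a Weibull law of exponent 3, on a scale far below the inter-particle distance. Intermediate deviations occur on the scale of the inter-particle distance, and large deviations on the scale of the box.

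The thesis [1] extends the first two regimes to positive temperature and leaves the third undetermined there. Its first open question concerns large deviations at finite temperature and in the absence of a mapping to RMT. Hole probabilities have since been computed in several settings, still for free fermions [5, 6], and interactions are listed as an open direction in [6].

Our starting point is a feature of the finite temperature formulae of [1]. The same polylogarithm sets the scale of the Weibull law and the slope at infinity of the intermediate deviation function. This polylogarithm is the pressure of the ideal Fermi gas. We show that both relations hold, with the true pressure, for a large class of interacting gases.

#### Interacting gases

At a soft edge the gas is dilute, and one can argue that interactions become irrelevant [7]. This argument does not apply at a hard wall, where the closest particle interacts with a dense fluid.

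The *mean* density near a wall is related to the pressure by the contact theorem. See [8] for classical fluids, [9] for the quantum stress at a wall, and [10] for semi-classical density profiles. The law of $t_{\min}$ involves correlations of all orders, and it is not known how these decay at general density and temperature. Large deviations of the particle number were obtained for ideal quantum gases in [11] and for rarefied ones in [12]. We know of no earlier limit law for $t_{\min}$ in an interacting quantum gas with $d\ge2$.

#### Overview

The model and the two theorems are stated in Section 1, where the main results are framed. Section 2 contains estimates on the free energy. In Section 3 we show that the orbitals are linear near the wall, with squared slope $p$. In Section 4 we deduce the Poisson law, and in Section 5 we treat atypical fluctuations. Two general inequalities are proved in the appendices.

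## 1. Model and main results

### 1.1 The model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, with $C^\infty$ boundary. The container is $\Lambda=L\Omega$. In units where $\hbar^2/2m=k_B=1$, the Hamiltonian is

$$H=-\sum_{i=1}^N\Delta_i+\sum_{i<j}v(r_{ij}),\qquad r_{ij}=|x_i-x_j| .\tag{1.1}$$

It is defined by its quadratic form, with Dirichlet boundary conditions, on either symmetric or antisymmetric functions.

Fix $m_0\ge0$ and $m_1>d$. Let $\omega(r)=r^{-m_0}$ for $r\le1$ and $\omega(r)=r^{-m_1}$ for $r\ge1$. We assume that $v\in C^2(0,\infty)$ and that, for some $c,C>0$:

- **(V1)** $|v|+r|v'|+r^2|v''|\le C\omega$.
- **(V2)** $\sup v'<\infty$, i.e. the attractive force is bounded.
- **(V3)** $\sum_{i<j}v(r_{ij})\ge c\sum_{i<j}\omega(r_{ij})-Cn$ for any $n$ distinct points (superstability).

These conditions hold, for any positive coupling constant, for $r^{-m}$ with $m>d$, for $e^{-r}/r$, for $e^{-r^2}$, and for $r^{-12}-r^{-6}$ in $d=2,3$. See [14, §3.2] for stability criteria. Setting $\omega_0(r)=(1+r)^{-m_1}$, (V1) and (V2) give

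$$v\ge-C\omega_0,\qquad v'\le C\omega_0.\tag{1.2}$$

A *state* is a density matrix $\Gamma$ of finite energy. We write $\langle\cdot\rangle$ for averages in this state and $\mathrm{Prob}$ for the law of the positions. At temperature $T\ge0$ its free energy is

$$\mathcal F(\Gamma)=\langle H\rangle-TS(\Gamma),\qquad S(\Gamma)=-\mathrm{Tr}\,\Gamma\ln\Gamma .$$

Let $F_N(\mathcal D)$ be the minimum of $\mathcal F$ over $N$-particle states in a domain $\mathcal D$. It is attained by the Gibbs state, or by the ground states if $T=0$, and it decreases when $\mathcal D$ grows.

We use the theorem of Ruelle and Fisher on the thermodynamic limit [13], [14, §3.5]. For each $T>0$ there is a finite convex function $f$ on $(0,\infty)$ such that, for every bounded connected smooth domain $\Omega'$,

$$F_N(L\Omega')/|L\Omega'|\to f(\rho')\qquad\text{when }L\to\infty,\quad N/|L\Omega'|\to\rho'.\tag{1.3}$$

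This extends to $T=0$. Indeed $\mathcal F$ is affine in $T$, so that $(1-T)F^{(0)}+TF^{(1)}\le F^{(T)}\le F^{(0)}$ for $0<T<1$, where the superscript is the temperature. Hence $F^{(0)}-F^{(T)}=O(TL^d)$.

Throughout, $T$ is fixed and $L\to\infty$ along a sequence, with $N/|\Lambda|\to\rho\in(0,\infty)$. Lemma 1 below shows that $f$ is differentiable at every $\rho$, so the pressure

$$p=\rho f'(\rho)-f(\rho)\ge0$$

is always well defined.

Near the wall we write $x=Ly+t\,\mathbf n(y)$, where $y\in\partial\Omega$ and $\mathbf n$ is the inner normal. Thus $t(x)$ is the signed distance to the wall. Let $\lambda_0>0$ be such that these coordinates are smooth for $0\le t<\lambda_0L$; for the unit ball one may take $\lambda_0=1$. We denote the coordinates of $x_i$ by $(t_i,y_i)$ and put $t_{\min}=\min_it_i$. Let $\sigma$ be the normalised surface measure of $\partial\Omega$, and write $\bar b=\int b\,d\sigma$. Finally,

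$$A=|\partial\Lambda|,\qquad w=A^{-1/3},\qquad\text{so that}\quad wA=w^{-2}=A^{2/3}.$$

### 1.2 Typical fluctuations

We call a sequence of $N$-particle states in $\Lambda$ *near equilibrium* if

$$\mathcal F(\Gamma)\le F_N(\Lambda)+o(A^{2/3}).\tag{1.4}$$

Gibbs states and ground states are the main examples.

**Theorem 1.** *Let $d\ge2$, $\rho>0$ and $T\ge0$, and assume (V1)–(V3). For any near equilibrium sequence of bosonic or fermionic states, the points $(t_i/w,\,y_i)$ converge in law to the Poisson process on $[0,\infty)\times\partial\Omega$ with intensity $p\,z^2\,dz\,d\sigma(y)$. In particular, for every $z\ge0$,*

$$\boxed{\ \lim_{L\to\infty}\mathrm{Prob}\left[t_{\min}>zA^{-1/3}\right]=\exp\left(-\frac{p\,z^3}{3}\right).\ }\tag{1.5}$$

No decay of correlations is assumed. The theorem applies equally to normal fluids, superfluids and crystals, and at phase transitions. If $p=0$ the limiting process is empty.

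If $p>0$, the tolerance in (1.4) is optimal. By Lemma 1, the minimiser in $\{t>\eta w\}$ has excess free energy $(p\eta+o(1))A^{2/3}$, and it violates (1.5) for every $\eta>0$.

### 1.3 Atypical fluctuations

Let $\Omega_\lambda=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)>\lambda\}$ and

$$\Phi(\lambda)=|\Omega_\lambda|\,f\!\left(\rho|\Omega|/|\Omega_\lambda|\right)-|\Omega|f(\rho).$$

**Theorem 2.** *Let $d\ge2$ and $\rho>0$, and assume (V1)–(V3). Let $s\to\infty$ with $s/L\to\lambda\in[0,\lambda_0)$.*

*(i) In the Gibbs state at $T>0$,*

$$\boxed{\ -T\ln\mathrm{Prob}[t_{\min}>s]=\begin{cases}(p+o(1))\,sA,&\lambda=0,\\[1mm](\Phi(\lambda)+o(1))\,L^d,&\lambda>0.\end{cases}\ }\tag{1.6}$$

*(ii) If $T=0$ and $p>0$, there is $c>0$ such that, for large $L$ and in any ground state,*

$$\boxed{\ \mathrm{Prob}[t_{\min}>s]\le e^{-cs^2A}.\ }\tag{1.7}$$

In (i) the width $s$ may diverge arbitrarily slowly. The first line of (1.6) is therefore the tail of the intermediate regime.

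The ideal Fermi gas does not satisfy (V3), but it provides a check of the constants. At $T=0$ its pressure is $p=2\Omega_dk_F^{d+2}/[(d+2)(2\pi)^d]$, where $\Omega_d$ is the volume of the unit ball. At $T>0$ it is $p=-4\pi\,\mathrm{Li}_{d/2+1}(-\zeta)/\lambda_T^{d+2}$, where $\zeta$ is the fugacity and $\lambda_T^2=4\pi/T$. With these values, (1.5) gives the two Weibull laws of [1, Chapter 2], and the first line of (1.6) gives the linear tail found there. The exponent in (1.7) has the order found there at $T=0$.

## 2. Free energy of the gas close to the wall

In this section we estimate the cost of moving the wall, of adding or removing particles, and of emptying a boundary layer. The constants $c,C>0$ may change from line to line and do not depend on $L$.

We write the one-body density matrix as $\gamma=\sum_k|\psi_k\rangle\langle\psi_k|$ and regard $\psi=(\psi_k)$ as a function with values in $\ell^2$. The density is then $|\psi|^2$ and the kinetic energy is $K=\int|\nabla\psi|^2$. A diffeomorphism $\mathsf T$ acts on each particle by the unitary map $\psi\mapsto(\psi/\sqrt{\det D\mathsf T})\circ\mathsf T^{-1}$. This preserves the statistics and the entropy.

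We also need states with a variable number $\mathcal N$ of particles. For any such state in $\mathcal D$ and any $\mu\ge1$,

$$\mathcal F(\Gamma)\ge\tfrac12K+c\Big\langle\sum_{i<j}\omega(r_{ij})\Big\rangle-C\mu\langle\mathcal N\rangle-C|\mathcal D|/\mu .\tag{2.1}$$

At $T=0$ this follows from (V3). At $T>0$ we use in addition the Gibbs variational principle for the ideal gas with one-body Hamiltonian $-\frac12\Delta+\mu$. The logarithm of its grand canonical partition function is at most $Ce^{-\mu/T}\,\mathrm{tr}\,e^{\Delta/2T}\le C|\mathcal D|/\mu$.

### 2.1 Displacing the wall

For a function $b$ on $\partial\Omega$, let $\Lambda_b$ be the container whose wall has been moved to $t=b(y)$.

**Lemma 1.** *The function $f$ is differentiable at $\rho$. For $b\in C^\infty(\partial\Omega)$ and any sequence $\delta=o(L)$, of either sign,*

$$F_N(\Lambda_{\delta b})=F_N(\Lambda)+\delta A\,(p\bar b+o(1)).\tag{2.2}$$

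The point of the lemma is that $\delta$ may be arbitrarily small.

*Proof.* Let $Y$ be a smooth compactly supported vector field equal to $b\,\mathbf n$ on $\partial\Omega$. For small $|\tau|$, the map $\mathsf T_\tau(x)=x+\tau LY(x/L)$ sends $\Lambda$ onto $\Lambda_{\tau Lb}$. The image of a state $\Gamma$ has energy

$$\int\Big|(D\mathsf T_\tau)^{-\top}\big(\nabla\psi-\tfrac12\psi\,\nabla\ln\det D\mathsf T_\tau\big)\Big|^2+\Big\langle\sum_{i<j}v(|\mathsf T_\tau x_i-\mathsf T_\tau x_j|)\Big\rangle .$$

By (V1), the second derivative of this expression in $\tau$ is bounded by $C(K+N+\langle\sum\omega\rangle)$.

All these containers contain a fixed ball dilated by $L$, so their free energies are at most $CL^d$. By (2.1), their minimisers are images of states with $K+\langle\sum\omega\rangle\le CL^d$. Minimising over this set of states, which does not depend on $\tau$, we find that

$$g_L(\tau)=L^{-d}F_N(\Lambda_{\tau Lb})-C\tau^2$$

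is concave on a fixed neighbourhood of $0$.

By (1.3), $g_L(\tau)\to\mathsf g(V(\tau))-C\tau^2$. Here $\mathsf g(V)=Vf(\rho|\Omega|/V)$ is convex, and $V(\tau)=L^{-d}|\Lambda_{\tau Lb}|$ is smooth with $V'(0)=-|\partial\Omega|\,\bar b$. For $b=1$, a corner of $\mathsf g$ at $|\Omega|$ would contradict the concavity of the limit. So $f$ is differentiable at $\rho$, and $\mathsf g'(|\Omega|)=-p$.

We conclude with the convexity argument of Griffiths [15]. If $0<|\tau_L|<\tau$, the quotient $(g_L(\tau_L)-g_L(0))/\tau_L$ lies between the corresponding quotients at $\tau$ and $-\tau$. Take $\tau_L=\delta/L$, then let $L\to\infty$ and $\tau\to0$. The quotient tends to $p|\partial\Omega|\bar b$, which is (2.2). ∎

### 2.2 Conditioning, adding and removing particles

Let $\Theta$ be a real symmetric Lipschitz function of the positions, with $\langle\cos^2\Theta\rangle>0$. We define the conditioned state $\Gamma_\Theta=\cos\Theta\;\Gamma\cos\Theta/\langle\cos^2\Theta\rangle$.

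**Lemma 2.** *For an $n$-particle state in $\mathcal D$,*

$$\langle\cos^2\Theta\rangle\,[\mathcal F(\Gamma_\Theta)-F_n(\mathcal D)]\le\mathcal F(\Gamma)-F_n(\mathcal D)+\langle|\nabla\Theta|^2\rangle+T\ln2 .\tag{2.3}$$

*Proof.* Consider also the state built with $\sin\Theta$. By the IMS formula [16], the weighted mean of the two energies is $\langle H\rangle+\langle|\nabla\Theta|^2\rangle$. The isometry $\Psi\mapsto(\cos\Theta\,\Psi,\sin\Theta\,\Psi)$ preserves entropy, and deleting off-diagonal blocks increases it. The weighted mean of the two entropies is therefore at least $S(\Gamma)-\ln2$. It remains to bound the free energy of the second state from below by $F_n(\mathcal D)$. ∎

**Lemma 3.** *Fix $c_0>0$. If $\mathcal D\subset\Lambda$ contains a ball of radius $c_0L$ and $n<N$, then $F_{n+1}(\mathcal D)\le F_n(\mathcal D)+C$.*

*Proof.* Let $\Gamma$ be the $n$-particle minimiser, and average over points $x_0$ in the concentric ball of half the radius. The mean of $\mathrm{Prob}[\min_i|x_i-x_0|<3r]$ is at most $Cr^d$, and the mean of $\langle\sum_i\omega_0(|x_i-x_0|)\rangle$ is at most $C$. For a small fixed $r$ we can thus choose $x_0$ so that the first quantity is at most $1/2$ and the second is bounded.

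Apply Lemma 2 with $\Theta$ a Lipschitz function of $\min_i|x_i-x_0|$, equal to $\pi/2$ below $2r$ and to $0$ above $3r$. The state $\Gamma_\Theta$ has no particle within $2r$ of $x_0$, and its free energy is at most $F_n(\mathcal D)+C$.

Now add a particle in a fixed orbital supported within $r$ of $x_0$. The supports are disjoint, so this operation is an isometry for both statistics. It costs a bounded amount of kinetic and interaction energy. ∎

To remove particles we use localisation in Fock space [17, 18]. Let $\chi,\tilde\chi\ge0$ satisfy $\chi^2+\tilde\chi^2=1$. The isometry $\psi\mapsto\chi\psi\oplus\tilde\chi\psi$ maps the $N$-particle space into a tensor product of two Fock spaces. Let $\Gamma^\chi$ and $\Gamma^{\tilde\chi}$ be the two partial traces of the image of $\Gamma$. They commute with $\mathcal N$ and contain at most $N$ particles. Their reduced density matrices are those of $\Gamma$, multiplied in every variable by $\chi$ and by $\tilde\chi$ respectively. By subadditivity of the entropy,

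$$S(\Gamma)\le S(\Gamma^\chi)+S(\Gamma^{\tilde\chi}).\tag{2.4}$$

Suppose that $\chi$ is Lipschitz and vanishes outside a domain $\mathcal D$ as in Lemma 3. Decomposing $\Gamma^\chi$ into its $N+1$ number sectors and applying that lemma, we get

$$\mathcal F(\Gamma^\chi)\ge F_N(\mathcal D)-C\int\tilde\chi^2|\psi|^2-T\ln(N+1).\tag{2.5}$$

### 2.3 Energy stored in a boundary layer

For an $N$-particle state in $\Lambda$ we define

$$M(a)=\int_{t<a}|\psi|^2,\qquad B(a)=M(a)+\int_{t<a}|\nabla\psi|^2+\Big\langle\sum_{i<j;\ t_i,t_j<a}\omega(r_{ij})\Big\rangle,\qquad q_\ell=\sup_{a\ge\ell}\frac{B(a)}{aA}.$$

We also put $\nu_i=\sum_j\omega_0(r_{ij})$, with the term $j=i$ included.

**Lemma 4.** *For $a\ge\ell\ge1$,*

$$M(a)\le C\sqrt{q_\ell}\;aA,\qquad\Big\langle\sum_{t_i<a}\nu_i\Big\rangle\le Cq_\ell\,aA .\tag{2.6}$$

*Fix $\lambda_1<\lambda_0$. There is a non-increasing function $e(a)\to0$ such that, if moreover $0<\eta<1$, $2/\eta\le a\le\lambda_1L$ and $\mu\ge1$, then*

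$$\mathcal F(\Gamma)\ge F_N(\Lambda_{(1-\eta)a})+cB((1-\eta)a)-C\mu M(a)-CaA\Big[\frac1\mu+\frac{e(a)\,q_\ell}{\eta}\Big]-C\ln L .\tag{2.7}$$

*Proof.* Tile space with unit cubes $Q$, and let $n_Q(a)$ be the number of particles in $Q$ with $t_i<a$. Then $\sum_Q\langle n_Q(a)^2\rangle\le CB(a)$. At most $CaA$ cubes meet the layer $0<t<a$, so the Cauchy–Schwarz inequality gives the bound on $M(a)$.

Let $k\ge1$. The number of pairs $(i,j)$ with $t_i<a$ and $r_{ij}\le k$ is at most $\frac12\sum[n_Q(a)^2+n_{Q'}(a+k)^2]$. The sum runs over cubes $Q$ meeting the layer and cubes $Q'$ within distance $k$ of $Q$. Each $Q$ occurs at most $Ck^d$ times. Since the wall is smooth, each $Q'$ occurs at most $C\min(a,k)k^{d-1}$ times. The mean number of such pairs is therefore at most $Cq_\ell\,aA\,k^d$.

Summing over $k=1,2,4,\dots$ and using $m_1>d$, we obtain the second bound in (2.6). We also obtain

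$$\Big\langle\sum_{t_i<a}\sum_j\omega_0(r_{ij})\min\Big(1,\frac{1+r_{ij}}a\Big)\Big\rangle\le e(a)\,q_\ell\,aA,\qquad e(a)=C\sum_{k=1,2,4,\dots}k^{d-m_1}\min(1,k/a).\tag{2.8}$$

Now choose a cut $a'\in[(1-\eta)a,\,a-1]$. Let $\chi=\sin\theta$ and $\tilde\chi=\cos\theta$, where $\theta=\frac\pi2\min(1,(t-a')_+)$. The IMS formula, (1.2) and (2.4) give

$$\mathcal F(\Gamma)\ge\mathcal F(\Gamma^\chi)+\mathcal F(\Gamma^{\tilde\chi})-CM(a)-C\Big\langle\sum_{i\ne j}\omega_0(r_{ij})\,\mathbf 1_{t_i-1<a'<t_j}\Big\rangle .$$

We bound the first term by (2.5) with $\mathcal D=\Lambda_{(1-\eta)a}$, and the second by (2.1) with $\mathcal D=\{0<t<a\}$. We then average over $a'$, which ranges over an interval of length at least $\eta a/2$. A given pair contributes to the last term only if $t_i<a$, and only for $a'$ in a set of length at most $\min(a,1+r_{ij})$. Equation (2.8) now yields (2.7). ∎

**Lemma 5.** *There is $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $\mathcal F(\Gamma)\le F_N(\Lambda)+C_1(\ell A+M(\ell))$, then $q_\ell\le C_2$, where $C_2$ depends on $C_1$ but not on $\ell$, $L$ or $\Gamma$.*

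*Proof.* For $\ell\le a\le\lambda_1L/2$, apply (2.7) at $2a$ with $\eta=1/2$ and $\mu=1$, and use $F_N(\Lambda_a)\ge F_N(\Lambda)$. For larger $a\ge\ell$, (2.1) gives $B(a)\le CaA$ directly. Together with (2.6), this shows that

$$q_\ell\le C'(1+\sqrt{q_\ell})+C''e(\ell)\,q_\ell ,$$

where $C''$ does not depend on $C_1$. Since $q_\ell$ is finite, it suffices to choose $\ell_0$ with $C''e(\ell_0)\le1/2$. ∎

In particular, near equilibrium states satisfy

$$B(a)+\Big\langle\sum_{t_i<a}\nu_i\Big\rangle\le CaA\qquad\text{for all }a\ge1.\tag{2.9}$$

We finally discard configurations that are very crowded near the wall. Let

$$Z=\sup_{x:\,0<t(x)<1}\ \sum_j\omega_0(|x-x_j|).$$

We call a near equilibrium sequence *regular* if $Z\le2w^{-7/4}$ almost surely.

**Lemma 6.** *For every near equilibrium sequence there is a regular sequence whose law of positions differs from it by $o(1)$ in total variation.*

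*Proof.* Let $n_Q$ be the number of particles in $Q$. By the Cauchy–Schwarz inequality, $Z^2\le C\sum_Q\omega_0(\mathrm{dist}(Q,\partial\Lambda))\,n_Q^2$. Summing (2.9) over dyadic layers gives $\langle Z^2\rangle\le CA=Cw^{-3}$. Hence $\mathrm{Prob}[Z>w^{-7/4}]\le Cw^{1/2}$.

Since $|\omega_0'|^2\le C\omega_0$, the function $\sqrt Z$ is Lipschitz on $\mathbb R^{dN}$ with a constant independent of $N$. We apply Lemma 2 with $\Theta=\frac\pi2\min(1,(\sqrt Z-w^{-7/8})_+)$. ∎

It is therefore enough to prove Theorem 1 for regular sequences. We now study their one-body density matrix.

## 3. Density matrix at the hard edge

In the coordinates $(t,y)$ the volume element is $A\,J\,dt\,d\sigma(y)$, where $J$ is a smooth function of $(t/L,y)$. We set $\phi=\sqrt J\,\psi$ and $\|\phi(t)\|^2=\int|\phi(t,y)|^2d\sigma$. A prime denotes $\partial_t$.

After one integration by parts, the kinetic energy in $\{t<3\}$ reads

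$$A\iint\Big[|\phi'|^2+\frac{(\sqrt J)''}{\sqrt J}\,|\phi|^2+J\,|\nabla_\parallel\psi|^2\Big]dt\,d\sigma+(\text{boundary term at }t=3),\tag{3.1}$$

where $\nabla_\parallel$ is the gradient along the level surfaces of $t$. The last two terms in the bracket form a quadratic form in $(\phi,L^{-1}\nabla_y\phi)$. Its coefficients have $t$-derivatives of order $1/L$.

We will use the ground state representation of the first term. Let $u$ be continuous and piecewise $C^2$, positive on $(0,a]$, and proportional to $t$ near $0$. For $\phi\in H^1$ with $\phi(0)=0$,

$$\int_0^a|\phi'|^2=\int_0^au^2\,|(\phi/u)'|^2-\int_0^a\frac{u''}u\,|\phi|^2+\frac{u'(a)}{u(a)}\,|\phi(a)|^2 .\tag{3.2}$$

Here $u''$ includes the delta functions at interior kinks of $u$.

**Proposition 7.** *Consider a regular sequence, and let $\epsilon=\kappa w$ with $1\le\kappa\le\ln L$. Then*

$$\limsup\ \frac1\epsilon\int_0^\epsilon\|\phi'(t)\|^2dt\le p .\tag{3.3}$$

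*Moreover, for every smooth $b$ with $0<b<1$,*

$$\liminf\ \frac1{\epsilon^2}\int b(y)\,|\phi(\epsilon,y)|^2d\sigma\ge p\,\bar b .\tag{3.4}$$

We prove (3.3) by moving the wall outwards and (3.4) by moving it inwards.

### 3.1 Moving the wall outwards

**The map.** For now, let $\epsilon\to0$ be any sequence with $\epsilon\ge w$. Fix $\tau\in(0,1]$ and set

$$\delta=\tau\epsilon,\qquad u(t)=t+\tau\min(t,\epsilon),\qquad R_0(t)=\Big(3\int_0^tu^2\Big)^{1/3}.$$

The map $R_0$ transports the density $u^2dt$ to the density $R_0^2\,dR_0$. For $t\le\epsilon$ we have $R_0=(1+\tau)^{2/3}t$, and for $t\ge\epsilon$ we have $R_0^3=u^3-\tau(1+\tau)^2\epsilon^3$. Hence $R_0'=u^2/R_0^2\ge1$.

Let $\vartheta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\xi=\vartheta\cdot(t+\delta-R_0),\qquad R=t+\delta-\xi .$$

The function $\xi$ is non-increasing, so $R'\ge1$, and

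$$0\le\xi(t)\le4\delta\min(1,\epsilon^2/t^2)\,\mathbf 1_{t<2}.\tag{3.5}$$

The map $\mathsf T(x)=x-\xi(t)\nabla t$ is a $C^{1,1}$ diffeomorphism from $\Lambda$ onto $\Lambda_{-\delta}$, and $R(t)$ is the distance from $\mathsf Tx$ to the new wall. We use the image of $\Gamma$ as a trial state. At fixed $y$, the function $\phi$ becomes $\tilde\phi$, where $\tilde\phi(R(t))=\phi(t)/\sqrt{R'(t)}$.

**Kinetic energy.** Let $U=R\sqrt{R'}$. Then $U=u$ outside $[1,2]$, $U''=O(\epsilon^3)$ on $[1,2]$, and $\tilde\phi/R=\phi/U$. We apply (3.2) to $\phi$ with the weight $U$, and to $\tilde\phi$ with the weight $R$. The boundary terms coincide, so

$$\int_0^3|\phi'|^2dt-\int_0^{3+\delta}|\partial_R\tilde\phi|^2dR=\int_0^3\Big(1-\frac1{R'^2}\Big)U^2\,|(\phi/U)'|^2-\int_0^3\frac{U''}U\,|\phi|^2 .$$

The first integrand on the right is non-negative, and on $[0,\epsilon]$ we have $1-R'^{-2}\ge\tau/(1+\tau)$. The kink of $U$ at $\epsilon$ contributes $\frac{\tau}{1+\tau}|\phi(\epsilon)|^2/\epsilon$. Using (3.2) once more, with the weight $t$ on $[0,\epsilon]$, we see that the right-hand side is at least

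$$\frac\tau{1+\tau}\int_0^\epsilon|\phi'|^2-C\epsilon^3\int_1^2|\phi|^2 .$$

The map acts in the same way on $\phi$ and on $\nabla_y\phi$. The other terms of (3.1) therefore change only through the replacement $t\to t-\xi(t)$ in their coefficients. By (2.9), this costs at most $C\delta A/L$.

**Interaction energy.** Consider a pair with $\min(t_i,t_j)<2$. Let $r$ and $\tilde r$ be its distances before and after the map. We always have $|\tilde r-r|\le\xi(t_i)+\xi(t_j)$.

Extend $\xi$ by the constant $\delta$ to $t<0$. Near the wall the Jacobian matrix satisfies

$$D\mathsf T=1-\xi'\,\nabla t\otimes\nabla t-\xi\,\nabla^2t\ \ge\ 1-C\delta/L .$$

Integrating along the segment between the two particles gives $\tilde r\ge(1-C\delta/L)\,r$ when $r\le1$. Close pairs are thus hardly compressed, which is why a singular repulsion does no harm.

We use (1.2) when $\tilde r\ge r$ and (V1) when $\tilde r<r$. This gives

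$$v(\tilde r)-v(r)\le C\,[\xi(t_i)+\xi(t_j)]\,\omega_0(r)+C\frac\delta L\,\omega(r)\,\mathbf 1_{r\le1}.$$

By (2.9) and (3.5), the interaction energy increases by at most $C\delta A\,(I_\epsilon+1/L)$, where

$$I_\epsilon=\frac1A\Big\langle\sum_{t_i<2}\min(1,\epsilon^2/t_i^2)\,\nu_i\Big\rangle .$$

**Conclusion.** By Lemma 1, the free energy of the trial state is at least $F_N(\Lambda)-\delta A(p+o(1))$. The entropy is unchanged, and the error in (1.4) is $o(\delta A)$. Dividing by $\delta A$, we find

$$\frac1{(1+\tau)\,\epsilon}\int_0^\epsilon\|\phi'\|^2\le p+CI_\epsilon+o(1).\tag{3.6}$$

We use this inequality twice. First, $I_\epsilon\le C$ by (2.9). Since $\phi(0)=0$, it follows that

$$M(\epsilon)\le CA\epsilon^3\qquad\text{for every sequence }w\le\epsilon\to0 .\tag{3.7}$$

Next, let $\epsilon=\kappa w$ and split $I_\epsilon$ at $t_i=w^{3/4}$. Below this value we use $\nu_i\le Z\le2w^{-7/4}$ and (3.7). Above it we use (2.9). This gives

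$$I_\epsilon\le Cw^{-7/4}\,w^{9/4}+C\kappa^2w^{1/2}\to0 .$$

Letting $L\to\infty$ and then $\tau\to0$ in (3.6) proves (3.3).

### 3.2 Moving the wall inwards

Fix $\tau\in(0,1/2]$ and let $\delta(y)=\tau\epsilon\,b(y)$. We remove particles with the function

$$\chi=\frac{(t-\delta(y))_+}{(1-\tau b(y))\,t}\quad\text{for }t\le\epsilon,\qquad\chi=1\quad\text{for }t\ge\epsilon .$$

It is Lipschitz, takes values in $[0,1]$, and vanishes outside $\Lambda_{\tau\epsilon b}$. By (2.5), (3.7) and Lemma 1,

$$\mathcal F(\Gamma^\chi)\ge F_N(\Lambda)+\tau\epsilon A\,(p\bar b+o(1)).\tag{3.8}$$

We now bound $\mathcal F(\Gamma^\chi)-\mathcal F(\Gamma)$ from above.

**Kinetic energy.** The computation is a one-dimensional analogue of Dyson's lemma [19]. At fixed $y$, let $u=(1-\tau b)t$ and $g=\phi/u$, so that $\chi\phi=(t-\delta)_+\,g$. By (3.2),

$$\int_0^\epsilon|\phi'|^2=\int_0^\epsilon u^2|g'|^2+\frac{|\phi(\epsilon)|^2}\epsilon,\qquad\int_0^\epsilon|(\chi\phi)'|^2=\int_0^\epsilon(t-\delta)_+^2|g'|^2+\frac{|\phi(\epsilon)|^2}{\epsilon-\delta}.$$

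Since $(t-\delta)_+\le u$, the first term of (3.1) increases by at most

$$\frac{\tau A}{(1-\tau)\,\epsilon}\int b\,|\phi(\epsilon,y)|^2d\sigma .\tag{3.9}$$

We have $|\nabla_\parallel\chi|\le C/L$ and $(\sqrt J)''=O(L^{-2})$. The other terms of (3.1) therefore increase by at most $CL^{-1}\sqrt{M(\epsilon)B(1)}=o(\epsilon A)$.

**Interaction energy.** By (1.2) and (3.7), the increase is

$$-\Big\langle\sum_{i<j}v(r_{ij})\big(1-\chi(x_i)^2\chi(x_j)^2\big)\Big\rangle\le C\Big\langle\sum_{t_i<\epsilon}\nu_i\Big\rangle\le Cw^{-7/4}\epsilon^3A=o(\epsilon A).$$

**Entropy.** By (2.4), the loss of entropy is at most $S(\Gamma^{\tilde\chi})$. Appendix A bounds this by $C(1+M(\epsilon))\ln L=o(\epsilon A)$.

Thus $\mathcal F(\Gamma^\chi)-F_N(\Lambda)$ is at most (3.9) plus $o(\epsilon A)$. Comparing with (3.8) and letting $\tau\to0$ proves (3.4). ∎

### 3.3 Linearity of the orbitals

The two bounds of Proposition 7 control the two terms of the identity

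$$0\le\int_0^\epsilon\Big\|\phi'(t)-\frac{\phi(\epsilon)}\epsilon\Big\|^2dt=\int_0^\epsilon\|\phi'\|^2dt-\frac{\|\phi(\epsilon)\|^2}\epsilon .$$

Applying (3.4) to $b$ and to $1-b$, we see that both bounds are asymptotic equalities and that this expression is $o(\epsilon)$. By linearity in $b$ and the Poincaré inequality, every regular sequence satisfies

$$\frac1{\epsilon^2}\int b\,|\phi(\epsilon,y)|^2d\sigma\to p\bar b\qquad\text{for all smooth }b,\tag{3.10}$$

$$A\int_0^\epsilon\Big\|\phi(t)-\frac t\epsilon\,\phi(\epsilon)\Big\|^2dt=o(\epsilon^3A)=o(\kappa^3).\tag{3.11}$$

These are one-body statements. Because they hold for *all* regular sequences, they also determine the correlations, as we now show.

## 4. Statistics of $t_{\min}$: typical fluctuations

In this section we prove Theorem 1. Fix a regular sequence. For each constant $\kappa$, the left-hand side of (3.11) tends to $0$. By a diagonal argument we can choose $\kappa\to\infty$, with $\kappa\le\ln L$, so slowly that it still tends to $0$. We keep this choice of $\epsilon=\kappa w$ from now on.

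### 4.1 A law of large numbers in the layer

Let $b\ge0$ be smooth, and let $\varphi\in C_c^\infty(0,1)$ be non-negative with $\int\varphi(z)z^2dz=1$. Consider the linear statistic

$$X=\kappa^{-3}\sum_i\varphi(t_i/\epsilon)\,b(y_i).$$

By (3.10) and (3.11), $\langle X\rangle\to p\bar b$ in every regular sequence. We claim that

$$X\to p\bar b\quad\text{in probability}.\tag{4.1}$$

Suppose that $\mathrm{Prob}[X>p\bar b+2\eta]\ge\eta$ along a subsequence, for some $\eta>0$. Let $\Theta$ be a Lipschitz function of $X$, equal to $\pi/2$ below $p\bar b+\eta$ and to $0$ above $p\bar b+2\eta$. By (3.7),

$$\langle|\nabla\Theta|^2\rangle\le C\kappa^{-6}\epsilon^{-2}M(\epsilon)\le C\kappa^{-5}w^{-2}=o(A^{2/3}).$$

By Lemma 2, the states $\Gamma_\Theta$ again form a regular sequence. In these states $\langle X\rangle\ge p\bar b+\eta$, which is a contradiction. Deviations below $p\bar b$ are excluded in the same way.

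### 4.2 From linear orbitals to Poisson statistics

Particles in linear orbitals have independent distances to the wall, with density $3t^2/\epsilon^3$. Those at distance $O(w)$ are therefore a sparse thinning of the particles in the layer. The following argument is a quantum version of the classical limit theorem for thinned point processes [20].

Let $h\in C_c^\infty([0,\infty)\times\partial\Omega)$ with $0\le h\le1$, and put $b(y)=\int h(z,y)z^2dz$. Consider the two multiplication operators

$$h_1=h(t/w,y),\qquad h_2=\kappa^{-3}\varphi(t/\epsilon)\,b(y).$$

For large $L$ both are supported in $\{t<\epsilon\}$ and take values in $[0,1]$. Moreover, for every $y$,

$$\int_0^\epsilon h_1\,t^2dt=w^3b(y)=\int_0^\epsilon h_2\,t^2dt .\tag{4.2}$$

Let $P$ be the orthogonal projection onto the one-particle wave functions that have the form $J^{-1/2}\,t\,c(y)$ in $\{t<\epsilon\}$ and are arbitrary elsewhere. By (4.2), $Ph_1P=Ph_2P$. With $\mathsf P=P^{\otimes N}$, this gives the exact identity

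$$\mathsf P\prod_i(1-h_1(x_i))\,\mathsf P=\mathsf P\prod_i(1-h_2(x_i))\,\mathsf P .$$

We have $\langle1-\mathsf P\rangle\le\mathrm{tr}\,(1-P)\gamma$. This is at most the left-hand side of (3.11), so it tends to $0$. For any operator $O$ of norm at most one, $|\langle O\rangle-\langle\mathsf PO\mathsf P\rangle|\le2\langle1-\mathsf P\rangle^{1/2}$. Therefore

$$\Big\langle\prod_i(1-h_1(x_i))\Big\rangle=\Big\langle\prod_i(1-h_2(x_i))\Big\rangle+o(1)=\Big\langle e^{-(1+O(\kappa^{-3}))X}\Big\rangle+o(1).$$

By (4.1), we conclude that

$$\Big\langle\prod_i\big(1-h(t_i/w,y_i)\big)\Big\rangle\to\exp\Big(-p\iint h(z,y)\,z^2\,dz\,d\sigma(y)\Big).$$

The right-hand side is the generating functional of the Poisson process in Theorem 1, which proves convergence in law. The set $[0,z]\times\partial\Omega$ is compact and its boundary has zero intensity, so (1.5) follows. ∎

## 5. Statistics of $t_{\min}$: atypical fluctuations

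We now prove Theorem 2. By Lemma 1 if $\lambda=0$, and by (1.3) and monotonicity in the domain if $\lambda>0$,

$$F_N(\Lambda_s)-F_N(\Lambda)=\begin{cases}(p+o(1))\,sA,&\lambda=0,\\(\Phi(\lambda)+o(1))\,L^d,&\lambda>0.\end{cases}\tag{5.1}$$

We use Lemma 4 with some $\lambda_1\in(\lambda,\lambda_0)$.

### 5.1 Finite temperature

**Lower bound on the probability.** Let $(\Psi_k)$ be an eigenbasis of the Hamiltonian in $\Lambda_s$, extended by zero. By Jensen's inequality,

$$\mathrm{Prob}[t_{\min}>s]=e^{F_N(\Lambda)/T}\sum_k\langle\Psi_k,e^{-H/T}\Psi_k\rangle\ge e^{-[F_N(\Lambda_s)-F_N(\Lambda)]/T}.$$

**Upper bound on the probability.** Let $G=\frac T2\sum_i(s-t_i)_+^2$. This function vanishes when $t_{\min}>s$, and

$$W:=TG-\tfrac14|\nabla G|^2=\frac{T^2}4\sum_i(s-t_i)_+^2 .$$

The trace inequality of Appendix B gives

$$\mathrm{Prob}[t_{\min}>s]\le\langle e^{-G}\rangle\le e^{-[F^W-F_N(\Lambda)]/T},\qquad F^W=\min_\Gamma\,[\mathcal F(\Gamma)+\langle W\rangle].$$

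It remains to show that the soft wall $W$ costs as much as a hard wall at $t=s$, up to $o(sA)$.

Let $\Gamma$ be the minimiser for $F^W$. We have $F^W\le F_N(\Lambda_s)\le F_N(\Lambda)+CsA$. Hence $\langle W\rangle\le CsA$, and $q_{s/2}\le C$ by Lemma 5. For fixed $\eta\in(0,1/2)$, the bound on $\langle W\rangle$ gives $M((1-\eta)s)\le C_\eta A/s$. We apply (2.7) with $a=(1-\eta)s$ and $\mu=s$ to obtain

$$F^W\ge\mathcal F(\Gamma)\ge F_N(\Lambda_{(1-\eta)^2s})-o(sA).$$

Using (5.1) and letting $\eta\to0$ proves (1.6). ∎

### 5.2 Zero temperature

We use an exponential weight, in the manner of Agmon [21]. Let $\Psi$ be a ground state wave function and let $G=\sum_i(s-t_i)_+$. For $0\le\alpha\le1$, consider the normalised state proportional to $e^{-\alpha G}\Psi$, and mark its averages with a subscript $\alpha$.

By the eigenvalue equation, the energy of this state is

$$F_N(\Lambda)+\alpha^2\langle|\nabla G|^2\rangle_\alpha=F_N(\Lambda)+\alpha^2M_\alpha(s).$$

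Lemma 5 and (2.6) give $M_\alpha(s)\le CsA$. A second use of Lemma 5 then gives $q_{s/2}\le C$, uniformly in $\alpha$.

Since $p>0$, equation (5.1) and the convexity of $\mathsf g$ imply $F_N(\Lambda_{s/4})-F_N(\Lambda)\ge csA$. We apply (2.7) with $a=s/2$ and $\eta=1/2$ to get

$$C\alpha^2sA\ge csA-C\mu\,M_\alpha(s/2)-CsA\,(\mu^{-1}+o(1)).$$

Choose a large constant $\mu$ and a small constant $\alpha_0>0$. Then $M_\alpha(s/2)\ge c'sA$ for all $\alpha\le\alpha_0$ and large $L$. Consequently

$$-\frac d{d\alpha}\ln\langle e^{-2\alpha G}\rangle=2\langle G\rangle_\alpha\ge s\,M_\alpha(s/2)\ge c's^2A .$$

Integrating over $\alpha$ gives $\mathrm{Prob}[t_{\min}>s]\le\langle e^{-2\alpha_0G}\rangle\le e^{-c'\alpha_0s^2A}$. The constants do not depend on $\Psi$, so the bound also holds for mixtures of ground states. ∎

## 6. Summary of the results and open questions

We have obtained the limit law of the particles closest to a smooth hard wall, for Bose and Fermi gases in $d\ge2$ whose interaction satisfies (V1)–(V3). The statistics of the particles, the interaction, the density and the temperature enter this law only through the pressure. At $T>0$ the pressure also fixes the tail of the intermediate regime, and the equation of state fixes the large deviation function for $\lambda<\lambda_0$.

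Several questions are not settled here.

i. We have not treated the range $A^{-1/3}\ll s\lesssim1$. We expect $\ln\mathrm{Prob}[t_{\min}>s]\sim-pAs^3/3$ whenever $s\ll1$. For $s$ of order one, the intermediate deviation function should depend on the details of $v$.

ii. At $T=0$ we have only the upper bound (1.7). A matching lower bound, and the value of the constant, remain to be found for general $v$.

iii. Lemma 1 does not apply to hard cores, and Lemma 4 does not apply to Coulomb forces. It would be interesting to know what replaces (1.5) in these two cases.

## Appendix A. Entropy of the removed particles

Let $\Gamma$ be a state in $\Lambda$ with $K\le CL^d$; by (2.1), this holds near equilibrium. Let $0\le\tilde\chi\le1$ and $M=\int\tilde\chi^2|\psi|^2$. We show that

$$S(\Gamma^{\tilde\chi})\le C(1+M)\ln L .$$

Let $n_1\ge n_2\ge\dots$ be the positive eigenvalues of $\tilde\chi\gamma\tilde\chi$. Their sum is $M$, and each is at most the corresponding eigenvalue of $\gamma$. The sum of the first $k$ Dirichlet eigenvalues of $\Lambda$ is at least $ck^{1+2/d}L^{-2}$. The bound on $K$ therefore gives $n_k\le CL^{d+2}k^{-1-2/d}$.

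Now apply the Gibbs variational principle, at unit temperature, to an ideal gas in which the $k$-th eigenvector of $\tilde\chi\gamma\tilde\chi$ has energy $2\ln(k+1)$. For both statistics,

$$S(\Gamma^{\tilde\chi})\le2\sum_kn_k\ln(k+1)+\ln2 .$$

The terms with $k\le L^{C'}$ contribute at most $CM\ln L$. For a large constant $C'$, the remaining terms have a bounded sum. ∎

## Appendix B. A trace inequality

Let $T>0$, and let $G$ be a real, bounded, symmetric Lipschitz function of the positions. We show that

$$\mathrm{Tr}\big(e^{-G}e^{-H/T}\big)\le\mathrm{Tr}\,e^{-\tilde H/T},\qquad\tilde H=H+TG-\tfrac14|\nabla G|^2 .$$

The proof combines the method of exponential weights [22] with exterior powers [23].

Let $\Psi(\tau)=e^{-T\tau G}e^{-\tau H}\Psi_0$. For $0<\tau\le1/(2T)$, we have in the sense of forms

$$\frac12\frac d{d\tau}\|\Psi\|^2=-\big\langle\Psi,(H+TG-T^2\tau^2|\nabla G|^2)\Psi\big\rangle\le-\langle\Psi,\tilde H\Psi\rangle .$$

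Let $\tilde E_1\le\tilde E_2\le\dots$ be the eigenvalues of $\tilde H$. It follows that the operator $O=e^{-G/2}e^{-H/2T}$ has norm at most $e^{-\tilde E_1/2T}$.

The same computation applies on the $k$-th exterior power of the $N$-particle space. There $H$, $G$ and $|\nabla G|^2$ are each replaced by their sum over $k$ copies. The singular values $s_1\ge s_2\ge\dots$ of $O$ therefore satisfy

$$\prod_{j\le k}s_j\le\prod_{j\le k}e^{-\tilde E_j/2T}\qquad\text{for all }k.$$

By Weyl's lemma on logarithmic majorisation [23], $\sum_js_j^2\le\sum_je^{-\tilde E_j/T}$. The left-hand side is $\mathrm{Tr}(e^{-G}e^{-H/T})$. ∎
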